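\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\sdp}{\mathrm{sdp}}

\title[The linear programming bound is attained at linear degree]{The
  linear programming bound for the kissing number is attained by a
  polynomial of linear degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{52C17, 90C22, 90C34}


\begin{document}

\begin{abstract}
  The linear and semidefinite programming bounds for spherical codes
  are limits of problems with polynomials of growing degree. We show
  that in every dimension~$n \geq 3$ the linear programming bound for
  the kissing number is attained exactly by a polynomial of
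  degree~$O(n)$. Attainment was known for finitely many~$n$, and we
  use these results for~$n \leq 146$. In contrast, the three-point
  bound on~$S^2$, in its simplified form without two-point variables,
  reaches its limit at no finite degree if the minimum angle is acute
  and has transcendental cosine.
\end{abstract}

\maketitle


\section{Introduction}

Let~$A(n, s)$ be the largest number of unit vectors in~$\R^n$ whose
pairwise inner products are at most~$s$. Such a set of vectors is a
\emph{spherical code}, and~$A(n, 1/2)$ is the \emph{kissing number}
of~$\R^n$. Throughout the paper~$n \geq 3$ and~$0 < s < 1$.

The linear programming bound of Delsarte, Goethals, and
Seidel~\cite{DGS} and the three-point semidefinite programming bound
of Bachoc and Vallentin~\cite{BV} are the main sources of upper bounds
for~$A(n, s)$. Both are infinite-dimensional problems, and they are
computed by restricting the degree~$d$ of the polynomials involved.
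Machado and Oliveira~\cite{MO} used symmetry to reach~$d = 16$ in the
three-point bound for the kissing number. They pointed out that this
bound keeps improving with~$d$, whereas the linear programming bound,
as Odlyzko and Sloane~\cite{OS} had observed, gains little from a
higher degree. This raises the question whether either sequence of
bounds ever reaches its limit.

For the linear programming bound for the kissing number, the question
has been studied one dimension at a time. The bound is tight for~$n =
8$ and~$24$ by the work of Odlyzko and Sloane~\cite{OS} and
Levenshtein~\cite{Lev79}. Arestov and Babenko~\cite{AB} solved the
infinite problem for~$n = 4$, Shtrom~\cite{Shtrom} for~$5 \leq n \leq
146$ and a few larger values, and Kuklin~\cite{Kuk11, Kuk12, Kuk14}
for~$n = 3$ and eleven dimensions between~$147$ and~$173$. In each
case there is an optimal solution that is a polynomial. Damase and
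Pascoe~\cite{DP} proved that optimal functions are polynomials when
the bound is sharp and the inner product~$-1$ is excluded.
Salmon~\cite{Salmon} determined the exponential growth rate of the
bound as~$n \to \infty$.

We settle the question in all dimensions. There is an absolute
constant~$C$ such that the linear programming bound for the kissing
number of~$\R^n$ is attained by a polynomial of degree at most~$Cn$
(Theorem~\ref{thm:kissing}). Our proof covers~$n \geq 147$ and the
results above cover the rest. The order of growth is optimal, and the
same conclusion holds for every fixed~$s \leq 4/7$ in all large
dimensions. For arbitrary~$n$ and~$s$ we show that the bound is
algebraic over~$\Q(s)$, and that it is attained by a polynomial
whenever it differs from the bound for antipodal codes
(Theorem~\ref{thm:dichotomy}).

We then consider the three-point bound in its simplified form, without
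two-point variables. For~$n = 3$ and transcendental~$s$ it never
reaches its limit (Theorem~\ref{thm:never}). For every~$n$ and almost
every~$s$ its error at degree~$d$ is~$O(\log d / d)$
(Theorem~\ref{thm:rate}).


\section{The linear programming bound}

Write~$\lambda = (n-2)/2$ and let~$P_k = P_k^n$ be the Gegenbauer
polynomial of degree~$k$ for~$S^{n-1}$, with~$P_k(1) = 1$; the
classical facts that we use about it can be found in
Szeg\H{o}~\cite{Szego}. A polynomial is \emph{positive definite} if it
is a nonnegative combination of the~$P_k$. Products of positive
definite polynomials, in particular the monomials~$u^j$, are positive
definite, and every such polynomial~$p$ satisfies~$|p| \leq p(1)$
on~$[-1,1]$.

The linear programming bound of degree~$d$ is
\begin{equation}
\label{eq:lp}
\lp_d(n, s) = \inf\Bigl\{\, f(1) : f = 1 + \sum_{k=1}^d f_k P_k,\
f_k \geq 0,\ \text{$f \leq 0$ on~$[-1, s]$}\,\Bigr\}.
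\end{equation}
It is finite for large~$d$ and decreases to a limit~$\lp_\infty(n, s)
\geq A(n, s)$.

For a nonnegative measure~$\mu$ on~$[-1, s]$ put
\[
L(p) = p(1) + \int p\, d\mu\qquad\text{and}\qquad M_k = L(P_k).
\]
The dual of~\eqref{eq:lp} asks to maximize~$M_0$ subject to~$M_1$,
\dots,~$M_d \geq 0$; weak duality is the inequality $f(1) \geq L(f) =
M_0 + \sum_k f_k M_k$. If~$f$ is feasible, then~$2f - 1$ is feasible
and negative on~$[-1,s]$. So if~\eqref{eq:lp} is feasible, both
problems have optimal solutions, and these satisfy
\begin{equation}
\label{eq:slack}
M_0 = f(1)\qquad\text{and}\qquad f_k M_k = 0\quad\text{for~$k = 1$,
\dots,~$d$}.
\end{equation}
Our plan is to show that an optimal measure for degree~$d$ also
satisfies~$M_k \geq 0$ for all~$k > d$, which gives~$\lp_d =
\lp_\infty$. We need the following estimates.

\begin{lemma}
\label{lem:gegenbauer}
Let~$u \in [-1, 1]$.
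\begin{enumerate}
\item[(a)] $|P_k(u)| \leq (1 + k(1 - u^2)/n)^{-\lambda}$.

\item[(b)] If~$k$ is even, then~$P_k(u) \geq -1/(n-1)$.

\item[(c)] If~$0 \leq j \leq m < \lambda$, $k \geq 16n$, and~$1 - u^2
  \geq 1/4$, then
  \[
  |P_k^{(j)}(u)| / j! \leq 80^n (k / (16n))^{m - \lambda}.
  \]

\item[(d)] If~$i \leq J$ are odd, then the coefficient of~$P_i$
  in~$u^J$ is at least $2^{-i} (e(J/n + 1))^{-n}$.

\item[(e)] Let~$n \geq 4$, $\alpha = (n-3)/2$, and let~$r \geq 1$ be
  an integer. If~$k \geq 2r$ is even and $(2r + \lambda)^2 (1 - u^2)
  \geq 2\lambda^2$, then
  \[
  |P_k(u)| \leq 2\, \frac{r^r \alpha^\alpha}{(r + \alpha)^{r +
  \alpha}}\, (1 - u^2)^{-\lambda/2}.
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Laplace's formula reads $P_k(u) = \E(u + \mathrm{i}t\sqrt{1 -
u^2})^k$, where~$t$ is a coordinate of a uniform point of~$S^{n-2}$.
With~$X = 1 - t^2$ and~$a = k(1 - u^2)/n$ it gives $|P_k(u)| \leq \E
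e^{-aXn/2}$. The variable~$X$ has the beta distribution with
parameters~$(\lambda, 1/2)$. If~$G$ is an independent gamma variable
of shape~$\lambda + 1/2$, then~$\E G \leq n/2$ and~$XG$ is a gamma
variable of shape~$\lambda$. Jensen's inequality gives $\E e^{-aXn/2}
\leq \E e^{-aXG} = (1 + a)^{-\lambda}$.

(b) There are~$n$ unit vectors with pairwise inner products~$|u|$.
Summing~$P_k$ over all ordered pairs of them gives $n + n(n-1) P_k(u)
\geq 0$.

(c) Iterating $(P_k^n)' = k(k + n - 2)(n-1)^{-1} P_{k-1}^{n+2}$ and
applying~(a) in dimension~$n + 2j \leq 2n$, we get
\[
|P_k^{(j)}(u)| \leq (3k^2/n)^j (k/(16n))^{-\lambda - j} = (768n)^j
(k/(16n))^{j - \lambda}.
\]
Now use~$n^j / j! \leq e^n$ and~$j < n/2$.

(d) The leading coefficient of~$P_i$ is at most~$2^i$, since~$|P_i|
\leq 1$ on~$[-1,1]$. So the coefficient of~$P_i$ in~$u^i$ is at
least~$2^{-i}$. With~$2r = J - i$, the coefficient of~$P_0$
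in~$u^{2r}$ is
\[
\prod_{l=0}^{r-1} \frac{2l+1}{2l+n} \geq \prod_{l=0}^{r-1}
\frac{l+1}{l+n} \geq \binom{J+n}{n}^{-1} \geq (e(J/n + 1))^{-n}.
\]
Multiply the two expansions.

(e) We use Sonin's method. The function~$Y(\phi) = (\sin\phi)^\lambda
P_k(\cos\phi)$ satisfies $Y'' + WY = 0$ with $W = (k + \lambda)^2 -
\lambda(\lambda - 1)/\sin^2\phi$. On~$(0, \pi/2]$ we have $(WY^2 +
Y'^2)' = W'Y^2 \geq 0$, and~$Y'(\pi/2) = 0$. Hence $W(\phi) Y(\phi)^2
\leq (k + \lambda)^2 P_k(0)^2$. When~$\cos\phi = |u|$ the hypothesis
gives~$W(\phi) \geq (k + \lambda)^2/2$, so $|P_k(u)| \leq
\sqrt{2}\,|P_k(0)| (1 - u^2)^{-\lambda/2}$. Finally,
\[
|P_k(0)| = \E t^k \leq \E t^{2r} = \prod_{l=1}^r \frac{l - 1/2}{l +
\alpha}.
\]
The numerator is at most~$\sqrt{2}(r/e)^r$ by Stirling's formula, and
the denominator is at least $\exp \int_\alpha^{\alpha + r} \log x\,
dx$.
\end{proof}


\section{Exploiting antipodal symmetry}

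By Lemma~\ref{lem:gegenbauer}(a), only the mass of~$\mu$ near~$-1$ can
make~$M_k$ negative for large~$k$. This decay is also the tool
of~\cite{AB, Kuk11}. In general it leads to a comparison with the
linear programming bound for antipodal codes,
\[
\lp^\pm_d(n, s) = \inf\Bigl\{\, 2g(1) : g = 1 + \sum_{k=1}^{\lfloor
d/2 \rfloor} g_k P_{2k},\ g_k \geq 0,\ \text{$g \leq 0$ on~$[-s,
s]$}\,\Bigr\},
\]
whose limit we denote by~$\lp^\pm_\infty(n,s)$.

\begin{theorem}
\label{thm:dichotomy}
Let~$n \geq 3$ and~$0 < s < 1$. Then~$\lp^\pm_d = \lp^\pm_\infty \leq
\lp_\infty$ for all large~$d$. If~$\lp^\pm_\infty < \lp_\infty$,
then~$\lp_d = \lp_\infty$ for all large~$d$. In either
case~$\lp_\infty(n, s)$ is algebraic over~$\Q(s)$.
\end{theorem}

\begin{proof}
The dual of the antipodal problem maximizes~$2 + \mu_0([-s,s])$ over
symmetric measures~$\mu_0$ on~$[-s, s]$ with $2 + \int P_k\, d\mu_0
\geq 0$ for even~$k \leq d$. The masses stay bounded as~$d$ grows
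and~$P_k \to 0$ uniformly on~$[-s, s]$, so all but finitely many
constraints are redundant. For large~$d$, the measure~$\delta_{-1} +
\mu_0$ is then dual feasible for~\eqref{eq:lp} in every degree. This
proves the first claim.

Let~$\mu_d$ be dual optimal for~\eqref{eq:lp}. For large~$d$ these
measures have mass at most some~$N$. A subsequence converges weakly to
a measure~$\mu$ with~$M_0 = \lp_\infty$ and~$M_k \geq 0$ for all~$k$.

If~$\mu(\{-1\}) < 1$, there is~$\delta > 0$ such that $\mu_d([-1, -1 +
\delta]) \leq 1 - \delta$ for all large~$d$ in the subsequence.
Since~$|P_k| \leq \delta/N$ on~$[-1 + \delta, s]$ for all large~$k$,
some~$\mu_d$ satisfies all constraints, and~$\lp_d = \lp_\infty$.

If~$\mu(\{-1\}) \geq 1$, then~$L(u^J) \leq Ns^J$ for odd~$J$.
Letting~$J \to \infty$ in Lemma~\ref{lem:gegenbauer}(d), we get~$M_i =
0$ for every odd~$i$. So~$\delta_1 + \mu$ is symmetric, which means
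that $\mu = \delta_{-1} + \mu_0$ with~$\mu_0$ as above.
Hence~$\lp_\infty = \lp^\pm_\infty$.

In both cases~$\lp_\infty$ is the value of a problem of finite degree.
It is therefore algebraic over~$\Q(s)$ by the Tarski--Seidenberg
theorem.
\end{proof}

The equality~$\lp_\infty = \lp^\pm_\infty$ does occur, for instance
for the kissing number in dimensions~$8$ and~$24$. Then infinitely
many dual constraints are active, and the argument above says nothing
about~$\lp_d$. It also gives no control of the degree when~$\mu$ is
nearly symmetric. The following theorem overcomes both difficulties.

\begin{theorem}
\label{thm:criterion}
Let~$0 < s \leq 2/3$ and~$s < b < 1$. There is a constant~$C = C(s,
b)$ with the following property. Let~$n \geq 22$ and let~$m$ be even
with~$2 \leq m < \lambda$. Suppose that $\lp_{d_0}(n, s) \leq N \leq
2^n$ and that
\begin{equation}
\label{eq:hypothesis}
N |P_i(u)| \leq 9/10\qquad\text{for all even~$i \geq m$ and all~$|u|
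\leq b$}.
\end{equation}
Then~$\lp_d(n, s) = \lp_\infty(n, s)$ for all $d \geq \max\{d_0,\, n
e^{Cn/(\lambda - m)}\}$.
\end{theorem}

The proof is given in the next section, and its idea is as follows. If
an optimal measure violates a constraint of high degree, then it is
nearly symmetric, and this forces the even part of the optimal
polynomial to have degree less than~$m$. Away from~$-1$ the measure
then concentrates near the roots of this even part. We
interpolate~$P_k$ at~$m$ or fewer nodes built from these roots. The
nodes may coalesce, but derivatives of~$P_k$ of order less
than~$\lambda$ still decay. We then bound every error term by a small
multiple of the main term of~$M_k$, so the argument works even if the
main term is zero.


\section{A proof of Theorem~\ref{thm:criterion}}

For a polynomial~$R$, let~$\|R\|$ be the sum of the absolute values of
its coefficients in the monomial basis.

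\begin{lemma}
\label{lem:division}
Let~$\omega$ be an even polynomial of degree at most~$m$, with all
roots in~$[-s, s]$ and with~$\omega(1) = 1$. Let~$s \leq a \leq 1$ and
let~$p$ be an odd polynomial with $|p^{(j)}|/j! \leq \delta$ on~$[-a,
a]$ for~$j = 0$, \dots,~$m$. Then division with remainder gives~$p = R
+ \omega q$, where~$R$ and~$q$ are odd, $\deg R < m$, $\|R\| \leq 2^m
\delta$, and~$|q| \leq \delta$ on~$[-a, a]$.
\end{lemma}

\begin{proof}
Division by an even polynomial preserves parity. Let~$z_1$,
\dots,~$z_l$ be the roots of~$\omega$. In terms of divided
differences,
\[
R(u) = \sum_{j=0}^{l-1} p[z_1, \ldots, z_{j+1}] \prod_{i=1}^j (u -
z_i),\qquad q(u) = p[z_1, \ldots, z_l, u] \prod_{i=1}^l (1 - z_i).
\]
Each divided difference is at most~$\delta$ in absolute value. The
last product lies in~$(0, 1]$, because the roots come in opposite
pairs.
\end{proof}

\subsection*{Choice of parameters}
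For an odd integer~$J$ put
\[
c = (2e(J/n + 1))^{-n},\qquad \varepsilon = 12^n (5/6)^J,\qquad
\Lambda = 2^{n+4}/(sc).
\]
The conditions
\begin{equation}
\label{eq:J}
J \geq 27n,\qquad 3 \cdot 2^n (s/b)^J \leq 1,\qquad \varepsilon\Lambda
\leq 1/6
\end{equation}
hold once~$J/n$ exceeds a constant depending on~$s$ and~$b$. Fix the
least odd~$J$ that satisfies them. Note that $s^J \leq \varepsilon
\leq \min\{c/2, 1/10\}$. For a suitable~$C$, every~$d$ as in the
theorem satisfies
\begin{equation}
\label{eq:d}
d \geq J\qquad\text{and}\qquad (d/(16n))^{\lambda - m} \geq 640^n
(2/s)^J.
\end{equation}

Put~$y = y(u) = (u^2 - s^2)/(1 - s^2)$, so that~$y \leq u^2$
on~$[-1,1]$. Define~$u_1 \in (s, 1)$ by~$y(u_1) = 1/2$; then~$1 -
u_1^2 \geq 1/4$. For~$k > d$, Lemma~\ref{lem:gegenbauer}(c)
and~\eqref{eq:d} give
\begin{equation}
\label{eq:far}
|P_k^{(j)}(u)|/j! \leq 8^{-n} s^J\qquad\text{for~$|u| \leq u_1$
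and~$0 \leq j \leq m$}.
\end{equation}
For~$u_1 \leq |u| \leq 1$ we have~$1 - u^2 \geq (1 - y)/2$ and~$y \geq
2^{-2(1-y)}$. So Lemma~\ref{lem:gegenbauer}(a), Bernoulli's
inequality, and~\eqref{eq:d} give
\begin{equation}
\label{eq:near}
|P_k(u)| \leq (1 + k/(4n))^{-2\lambda(1 - y)} \leq y^{m +
J}\qquad\text{for~$u_1 \leq |u| \leq 1$}.
\end{equation}

Let~$f$ and~$\mu$ be optimal for degree~$d$, so that~$\mu$ has mass at
most~$N$. Let~$\nu$ be the measure on~$(s, 1]$ obtained by reflecting
the restriction of~$\mu$ to~$[-1, -s)$. We assume that~$M_k < 0$ for
some~$k > d$ and derive a contradiction.

\subsection*{The even part has low degree}
The inequality~$M_k < 0$, together with~\eqref{eq:far}
and~\eqref{eq:near}, and the inequality~$L(u^J) \geq 0$ give
respectively
\[
1 < \int u^{2J}\, d\nu + Ns^J\qquad\text{and}\qquad \int u^J\, d\nu
\leq 1 + Ns^J.
\]
Hence $\int u^J(1 - u^J)\, d\nu \leq 2Ns^J$. Since $1 \leq u^J +
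b^{-J} u^J (1 - u^J)$ on~$[b, 1]$, it follows that
\[
\nu([b, 1]) \leq 1 + 3N(s/b)^J \leq 2.
\]
By~\eqref{eq:hypothesis} and Lemma~\ref{lem:gegenbauer}(b), for every
even~$i \geq m$ we then have
\[
M_i \geq 1 - 9/10 - 2/(n-1) > 0.
\]
So~$k$ is odd, and by~\eqref{eq:slack} the even part~$f^+$ of~$f$ has
degree at most~$m - 2$.

Put~$g = f^+ / f^+(1)$ and~$f^- = f - f^+$. By~\eqref{eq:slack} we
have~$L(f^+) = f(1)$, that is, $\int f^+\, d\mu = f^-(1)$. Also~$f(-1)
\leq 0$ gives~$f^-(1) \geq f^+(1)$. Thus
\begin{equation}
\label{eq:g}
\text{$g \leq 1$ on~$[-1,1]$},\qquad \text{$g \leq 0$ on~$[-s,
s]$},\qquad \int g\, d\mu \geq 1.
\end{equation}

\subsection*{Moving the roots}
We replace~$g$ by a polynomial with all roots in~$[-s,s]$, using the
circular projection familiar from Beurling's projection theorem. Write
$g = \kappa \prod_l (u^2 - z_l)$ with complex~$z_l$, and
put~$\delta_l = |z_l - s^2|$. Let~$h = |\kappa| \prod_l h_l$, where
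\[
h_l(u) = \begin{cases}
u^2 - s^2 + \delta_l&\text{if~$\delta_l \leq s^2$},\\
\delta_l u^2 / s^2&\text{otherwise}.
\end{cases}
\]
For~$|u| \leq s$ we have $|h_l(u)| \leq |u^2 - s^2 + \delta_l| \leq
|u^2 - z_l|$, and for~$|u| \geq s$ both inequalities are reversed. So
\begin{equation}
\label{eq:h}
\text{$|h| \leq |g|$ on~$[-s, s]$}\qquad\text{and}\qquad \text{$h \geq
|g|$ on~$[s, 1]$}.
\end{equation}
Put~$\gamma = 1/h(1) \in (0, 1]$ and~$\omega = \gamma h y$. Both
$\gamma h$ and~$\omega$ are products of at most~$m/2$ factors $(u^2 -
r^2)/(1 - r^2)$ with~$0 \leq r \leq s$. Hence both lie
between~$y^{m/2}$ and~$1$ on~$[s, 1]$, and~$\|\gamma h\| \leq 2^n$.

\subsection*{A test polynomial}
On~$[-s,s]$ the $j$-th derivative of~$u^J$, divided by~$j!$, is at
most $\binom{J}{j} s^{J-j} \leq 6^j (s + 1/6)^J$ in absolute value. So
Lemma~\ref{lem:division} gives $u^J = R + \omega q$ with~$\|R\| \leq
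\varepsilon$ and~$|q| \leq \varepsilon$ on~$[-s, s]$. We have~$q(1) =
1 - R(1)$. Put~$\beta = q/q(1)$. We claim that
\begin{equation}
\label{eq:beta}
\text{$|\beta| \leq 2\varepsilon$ on~$[-s, s]$},\qquad
\text{$u^J \leq \beta \leq \max\{1/3,\, y^{3m/2}\}$ on~$[s, 1]$}.
\end{equation}

The first bound is clear. Since~$q$ is the polynomial part of the
expansion of~$u^J/\omega$ at infinity, its coefficients are
nonnegative. So on~$[0,1]$ the polynomial~$\beta$ is increasing,
convex, and at least~$u^J$. Let~$u_2 = 1 - 1/(9m)$. From~$1 - y \leq
4(1 - u)$ we get~$\omega(u_2) \geq 7/9$, and so
\[
\beta(u_2) \leq \frac{e^{-3} + \varepsilon}{(7/9)(1 - \varepsilon)}
\leq \frac{1}{3}.
\]
On~$[u_2, 1]$ convexity now gives $\beta \leq 1 - 6m(1 - u) \leq
y^{3m/2}$, which proves~\eqref{eq:beta}.

\subsection*{Bounding the errors by the main term}
Put
\[
S = \max_{\text{$i < m$ odd}} M_i,\quad T = \int_{[-s,s]} |\omega|\,
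d\mu,\quad D = 1 - \int \omega\beta\, d\nu,\quad B = D + 2\varepsilon
T.
\]
An odd monomial is a convex combination of the~$P_i$ with~$i$ odd. So
every odd polynomial~$p$ of degree less than~$m$ satisfies~$|L(p)|
\leq \|p\| S$. By Lemma~\ref{lem:gegenbauer}(d) and~$J \leq d$ we
have~$L(u^J) \geq cS$. Hence $q(1) L(\omega\beta) = L(u^J - R) \geq
cS/2$, and with~\eqref{eq:beta} we obtain
\begin{equation}
\label{eq:S}
0 \leq cS/4 \leq L(\omega\beta) \leq B.
\end{equation}

To bound~$T$, let~$w = \gamma(g + uh/s)$ and~$\rho = 1/s - \gamma >
0$. We claim that
\begin{equation}
\label{eq:w}
\text{$w \leq -|\omega|/2$ on~$[-s, s]$},\qquad \text{$w(-u) \leq
-\rho\, \omega(u)\beta(u)$ for~$u \in (s, 1]$}.
\end{equation}
On~$[-s, s]$, by~\eqref{eq:g} and~\eqref{eq:h}, we have $w \leq
-\gamma |h| (1 - |u|/s)$, and moreover $1 - |u|/s \geq |y|/2$. This is
the first inequality.

The second one says that $u/s - g/h \geq \rho y \beta$ on~$(s,1]$.
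Put~$a = 1/s - 1 \geq 1/2$, so that~$u/s - 1 \geq ay$. Since~$g \leq
h$, we have
\[
u/s - g/h \geq ay \geq \rho y/3.
\]
With~$z = y^{m/2} \leq y$ we also have $g/h \leq \min\{1, \gamma/z\}$,
hence $1 - g/h \geq z^3(z - \gamma)$ and
\[
u/s - g/h \geq az + z^3(z - \gamma) = \rho z^3 + z(1 - z)(a(1 + z) -
z^2) \geq \rho y^{3m/2}.
\]
These two bounds and~\eqref{eq:beta} prove~\eqref{eq:w}.

Integrating~\eqref{eq:w} and using~\eqref{eq:g}, we get
\[
-T/2 - \rho(1 - D) \geq \int w\, d\mu \geq \gamma + \frac{L(\gamma uh)
- 1}{s} \geq -\rho - \frac{2^n S}{s}.
\]
So $T \leq 2\rho D + 2^{n+1} S/s$. Since~$\rho D \leq \rho B \leq
B/s$, this and~\eqref{eq:S} give~$T \leq \Lambda B$ and~$S \leq
\Lambda B$. By~\eqref{eq:J},
\begin{equation}
\label{eq:errors}
\varepsilon S \leq B/6\qquad\text{and}\qquad \varepsilon T \leq B/6.
\end{equation}

\subsection*{The constraint of degree~$k$}
By~\eqref{eq:far} and Lemma~\ref{lem:division} we have $P_k = R_k +
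\omega q_k$, where $\|R_k\| \leq 2^m 8^{-n} s^J$ and~$|q_k| \leq
8^{-n} s^J$ on~$[-u_1, u_1]$. In particular~$q_k(1) = 1 - R_k(1) \geq
1/2$. So~$\beta_k = q_k/q_k(1)$ satisfies~$|\beta_k| \leq s^J$
on~$[-u_1, u_1]$.

We claim that~$\beta_k \leq u^J$ on~$[s, 1]$. This is clear on~$[s,
u_1]$. On~$[u_1, 1]$ the function~$\varphi = \omega u^J$ satisfies
$2m\|R_k\| \leq 2^{-m} s^J \leq \varphi \leq u$, and~$P_k \leq
\varphi^2$ by~\eqref{eq:near}. Therefore
\[
\begin{split}
\omega q_k - q_k(1)\varphi &= P_k - \varphi - R_k(1)(1 - \varphi) +
R_k(1) - R_k(u)\\
&\leq (1 - \varphi)(2m\|R_k\| - \varphi) \leq 0,
\end{split}
\]
which proves the claim.

By~\eqref{eq:beta} we thus have~$\beta_k \leq \beta$ on~$[s, 1]$.
With~\eqref{eq:errors} this gives
\[
L(\omega\beta_k) \geq D - \varepsilon T = B - 3\varepsilon T \geq B/2,
\]
and finally
\[
M_k = L(R_k) + q_k(1) L(\omega\beta_k) \geq -\varepsilon S + B/4 \geq
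0.
\]
This is the desired contradiction. So~$\mu$ satisfies the constraints
of all degrees, and Theorem~\ref{thm:criterion} follows.\qed


\section{Results for the kissing number}

\begin{theorem}
\label{thm:kissing}
\leavevmode
\begin{enumerate}
\item[(i)] For every~$0 < s \leq 4/7$ there are~$C$ and~$n_0$ such
  that $\lp_d(n, s) = \lp_\infty(n, s)$ whenever~$n \geq n_0$ and~$d
  \geq Cn$.

\item[(ii)] There is an absolute constant~$C$ such that $\lp_d(n, 1/2)
  = \lp_\infty(n, 1/2)$ whenever~$n \geq 3$ and~$d \geq Cn$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let~$\xi_j$ be the largest root of~$P_j^{n+2}$.
Levenshtein~\cite{Lev79, Lev98} showed, using the polynomial $(u + 1)
P_j^{n+2}(u)^2/(u - \xi_j)$, that
\begin{equation}
\label{eq:lev}
\lp_{2j}(n, s) \leq 2\binom{n + j - 1}{j}\qquad\text{if~$s \leq
\xi_j$}.
\end{equation}
We take the right-hand side as~$N$ in Theorem~\ref{thm:criterion}.

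The root~$\xi_j$ is the largest eigenvalue of the symmetric
tridiagonal matrix with zero diagonal and off-diagonal entries~$a_1$,
\dots,~$a_{j-1}$, where
\[
a_i^2 = \frac{i(i + n - 1)}{(2i + n)(2i + n - 2)}.
\]
We have~$2a_i \geq \zeta(i/n)$ for the increasing concave function
$\zeta(x) = (1 - (1 + 2x)^{-2})^{1/2}$. Apply the principal submatrix
formed by the last~$l$ rows to the vector with entries~$\sin(\pi
i/(l+1))$, and bound~$\zeta$ from below by its chord. The Rayleigh
quotient gives
\begin{equation}
\label{eq:root}
\xi_j \geq \frac{1}{2}\Bigl(\zeta\Bigl(\frac{j - l + 1}{n}\Bigr) +
\zeta\Bigl(\frac{j-1}{n}\Bigr)\Bigr) \cos\frac{\pi}{l+1}.
\end{equation}

For~(i) take~$j = \lceil n/9 \rceil$ and~$l = 40$. The right-hand side
of~\eqref{eq:root} tends to~$0.573\ldots > 4/7$. So for large~$n$ we
may use~\eqref{eq:lev}, and~$N \leq e^{0.362n}$. Take~$r = \lfloor
0.245n \rfloor$, $m = 2r$, and~$b = 0.58$. For large~$n$,
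Lemma~\ref{lem:gegenbauer}(e) gives
\[
|P_i(u)| \leq e^{-0.471n} e^{0.103n}\qquad\text{for even~$i \geq m$
and~$|u| \leq b$}.
\]
So~\eqref{eq:hypothesis} holds. Since~$\lambda - m \geq 0.01n - 1$,
Theorem~\ref{thm:criterion} gives~(i).

In view of~(i), for~(ii) it suffices to show that for each
fixed~$n$ the value~$\lp_\infty(n, 1/2)$ is attained by a polynomial.
This is known for~$n = 3$~\cite{Kuk11, Kuk14}, for~$n = 4$~\cite{AB},
and for~$5 \leq n \leq 146$~\cite{Lev79, OS, Shtrom}.

Let~$n \geq 147$. Put~$t = \lceil n/10 \rceil \geq 15$, $j = t + 3$,
and~$l = 7$. By~\eqref{eq:root},
\[
\xi_j \geq \tfrac{1}{2}\bigl(\zeta(0.1 - 0.3/t) + \zeta(0.1 +
0.2/t)\bigr) \cos(\pi/8).
\]
This is a concave function of~$1/t \in [0, 1/15]$, with values
$0.510\ldots$ and~$0.501\ldots$ at the endpoints. So~\eqref{eq:lev}
applies with~$s = 1/2$. By Stirling's formula and $18 \leq j \leq n/10
+ 3.9$,
\[
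N \leq 2\sqrt{\frac{n + j}{2\pi nj}}\, \frac{(n + j)^{n + j}}{n^n j^j}
\leq \frac{1}{5} \Bigl(\frac{9}{8}\Bigr)^n 9^j \leq 1054 \cdot
1.40145^n \leq 2^n.
\]
Here we used that $(n+j)^{n+j}/(n^n j^j)$ is the minimum of $(1 -
x)^{-n} x^{-j}$ on~$(0,1)$.

Put~$\alpha = (n-3)/2$, $r = \lfloor \alpha/2 \rfloor$, and~$m = 2r <
\lambda$. Then $r \geq \alpha/2 - 3/4$. The function $x^x
\alpha^\alpha/(x + \alpha)^{x + \alpha}$ equals~$(4/27)^{\alpha/2}$
at~$x = \alpha/2$. Its logarithmic derivative~$\log(x/(x + \alpha))$
is at least~$-\log 3.1$ on~$[r, \alpha/2]$. So for even~$i \geq m$
and~$|u| \leq 1/2$, Lemma~\ref{lem:gegenbauer}(e) gives
\[
|P_i(u)| \leq 2 \cdot 3.1^{3/4} (4/27)^{\alpha/2} (4/3)^{\alpha/2 +
1/4} \leq 17\, (2/3)^n.
\]
Hence $N|P_i(u)| \leq 17918 \cdot 0.9343^n < 0.83$ for~$n \geq 147$.
The bound of Lemma~\ref{lem:gegenbauer}(e) is continuous in~$u$ and
does not depend on~$i$, so~\eqref{eq:hypothesis} holds for some~$b >
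1/2$. Theorem~\ref{thm:criterion} now finishes the proof.
\end{proof}

The constant~$C$ given by the proof is very large, but the order of
growth is right. Indeed, let~$f$ be feasible of degree~$d$ and put~$j
= \lfloor d/2 \rfloor + 1$. Gauss quadrature shows that~$f$ is
positive at some root of~$P_j^n$, and this root must exceed~$s$. The
tridiagonal matrix shows that the roots are at most~$2\sqrt{(j-1)/n}$.
So~$d > s^2 n/2$.


\section{The semidefinite programming bound}

Put
\[
Q_k(u, v, t) = ((1 - u^2)(1 - v^2))^{k/2} P_k^{n-1}\biggl(\frac{t -
uv}{\sqrt{(1 - u^2)(1 - v^2)}}\biggr).
\]
Let~$\Kcal_d$ be the convex cone generated by the polynomials
$p(u)p(v)Q_k(u,v,t)$ with $k + \deg p \leq d$, and let~$\Kcal$ be the
union of these cones. Fix~$e \in S^{n-1}$. Bachoc and
Vallentin~\cite{BV, BVcaps} showed that the functions $(x, y) \mapsto
K(e \cdot x, e \cdot y, x \cdot y)$ with~$K \in \Kcal_d$ are exactly
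the positive semidefinite kernels on~$S^{n-1}$ that are invariant
under the stabilizer of~$e$ and are polynomials of degree at most~$d$
in each argument. Let
\[
\Delta = \{\, (u, v, t) \in [-1, s]^3 : 1 + 2uvt - u^2 - v^2 - t^2
\geq 0\,\}.
\]
We denote by~$\sdp_d(n, s)$ the optimal value of
\begin{equation}
\label{eq:sdp}
\begin{array}{rll}
\inf&1 + K(1, 1, 1)\\[3pt]
&\text{(i)\enspace} K(u, u, 1) + 2K(1, u, u) \leq -1&\text{for~$u \in
[-1, s]$},\\[3pt]
&\text{(ii)\enspace} K(u, v, t) + K(u, t, v) + K(v, t, u) \leq
0&\text{for~$(u, v, t) \in \Delta$},\\[3pt]
&K \in \Kcal_d,
\end{array}
\end{equation}
and by~$\sdp_\infty(n, s) \geq A(n,s)$ its limit. This is the problem
of~\cite{BV, MO} with the two-point variables, called~$a_k$ and~$B$
there, set to zero. Simplified forms of this kind are used
in~\cite[Theorem~6.10]{BGSV} and~\cite{CLL}.

\begin{theorem}
\label{thm:never}
If~$s \in (0, 1)$ is transcendental, then $\sdp_d(3, s) >
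\sdp_\infty(3, s)$ for every~$d$.
\end{theorem}

\begin{theorem}
\label{thm:rate}
Let~$n \geq 3$. For almost every~$s \in (0, 1)$ we have
\[
\sdp_d(n, s) - \sdp_\infty(n, s) = O(\log d / d),
\]
with a constant that depends on~$n$ and~$s$.
\end{theorem}

The reason for Theorem~\ref{thm:never} is that for~$n = 3$ the
directions at~$e$ form a circle, and harmonics on the circle do not
decay. (The linear programming bound on the circle is likewise
sensitive to the arithmetic of the angle; see Ivanov~\cite{Ivanov}.)
Our argument does not cover~$s = 1/2$, dimensions~$n \geq 4$, or the
problem with the two-point variables. Theorem~\ref{thm:rate} comes
from the classical technique of smoothing with a polynomial kernel.


\section{Proofs of Theorems~\ref{thm:never} and~\ref{thm:rate}}

Fix a positive definite polynomial~$q$ with~$q \leq -1$ on~$[-1, s]$,
for instance~$f - 1$ with~$f$ feasible for~\eqref{eq:lp}. If~$p$ is a
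polynomial with values in~$[-1/2, -1/4]$ on~$[-1, s]$ and with~$p(1)$
large, then $p(u)p(v) + q(t) \in \Kcal$ satisfies~(i) and~(ii)
strictly.

Every~$K \in \Kcal$ can be written as
\[
K(e \cdot x, e \cdot y, x \cdot y) = \langle \Phi(e, x), \Phi(e, y)
\rangle,
\]
where~$\Phi$ takes values in a Euclidean space, is polynomial in~$x$,
and is continuous in~$e$. To see this, take the square root of the
coefficient matrix of the kernel. Constraint~(i) and the
Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:bounded}
|\Phi(e, x)|^2 \leq 4K(1,1,1)\qquad\text{if~$e \cdot x \leq s$}.
\end{equation}
So the sublevel sets of~\eqref{eq:sdp} are compact, and the infimum is
attained when it is finite.

\begin{proof}[Proof of Theorem~\ref{thm:never}]
Let~$\mu_2$ be a nonnegative measure on~$[-1, s]$ and let~$\mu_3$ be a
nonnegative measure on~$\Delta$ that is invariant under permutations
of the coordinates. Call this pair \emph{admissible} if
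\[
\ell(K) = K(1,1,1) + \int \bigl(K(u,u,1) + 2K(1,u,u)\bigr)\, d\mu_2 +
\int K\, d\mu_3 \geq 0
\]
for all~$K \in \Kcal$. Call it \emph{optimal} if moreover $1 +
\mu_2([-1,s]) = \sdp_\infty$. By strict feasibility and Lagrange
duality, an optimal pair exists.

Suppose that~$K^* \in \Kcal$ is feasible with value~$\sdp_\infty$. The
polynomial
\[
H(u) = K^*(u,u,1) + 2K^*(1,u,u) + 1
\]
is nonpositive on~$[-1,s]$, and it is nonzero since~$H(1) \geq 1$.
Every optimal pair satisfies $0 \leq \ell(K^*) \leq \int H\, d\mu_2$.
So
\begin{equation}
\label{eq:support}
\text{in every optimal pair, $\mu_2$ is supported on the roots of~$H$.}
\end{equation}
Fix an optimal pair, and let~$u_1 > \cdots > u_r$ be the points of the
support~$U$ of~$\mu_2$.

\smallskip
\emph{The measure~$\mu_3$ is supported on~$U^3$.} Let~$Z$ be a
nonnegative polynomial whose real roots are the points of~$U \cup
\{1\}$. The inequality $\ell(Z(u)Z(v)q(t)) \geq 0$ shows that
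$Z(u)Z(v) = 0$ almost everywhere for~$\mu_3$. For every~$a > 0$ we
then have
\[
0 \leq \ell\bigl((1 - aZ(u))(1 - aZ(v))\bigr) = \ell(1) - 2a \int
Z(u)\, d\mu_3.
\]
So~$u \in U$ almost everywhere, and the claim follows by symmetry.

\smallskip
\emph{We have~$u_1 = s$.} Suppose~$u_1 < s$. Realize each pair or
triple in the supports by points on the sphere. Move each point~$x$,
independently, to a uniformly random point~$x'$ of a small cap
around~$x$. The new inner products define measures~$\mu_2'$
on~$[-1,s]$ and~$\mu_3'$ on~$\Delta$ with the same masses as before,
and~$\mu_2'$ has no atoms. This contradicts~\eqref{eq:support} once we
show that the new pair, with functional~$\ell'$, is admissible.

Take~$K \in \Kcal$ with its map~$\Phi$. Let~$\Psi(x)$ be the average
of~$\Phi(e', x')$ over~$x'$. It is a random vector that depends
on~$e'$, and it is polynomial in~$x$. Choose a polynomial~$p$ that
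vanishes on~$U$ and has~$p(1) = 1$, and put
\[
\tilde\Psi(x) = \Psi(x) + p(e \cdot x)\bigl(\Phi(e', e') -
\Psi(e)\bigr).
\]
The kernel $\E\langle \tilde\Psi(x), \tilde\Psi(y) \rangle$ is
polynomial, positive semidefinite, and invariant under the stabilizer
of~$e$, so it comes from some~$\tilde K \in \Kcal$. The terms
of~$\ell'(K)$ and~$\ell(\tilde K)$ agree, except that $\E|\Phi(e',
x')|^2$ in the former corresponds to~$\E|\Psi(x)|^2$ in the latter. By
Jensen's inequality, $\ell'(K) \geq \ell(\tilde K) \geq 0$.

\smallskip
\emph{The pair can be deformed.} Let~$m_i$ be the mass of~$\mu_2$
at~$u_i$ and let~$m_{ijl}$ be the mass of~$\mu_3$ at~$(u_i, u_j,
u_l)$. Let~$I$ be the set of all~$(i,j,l)$ with~$m_{ijl} > 0$
and~$u_i, u_j \neq -1$. For each of them choose a complex
number~$z_{ijl}$ of modulus one with
\begin{equation}
\label{eq:cosine}
u_l = u_i u_j + \sqrt{(1 - u_i^2)(1 - u_j^2)}\, \operatorname{Re}
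z_{ijl}.
\end{equation}
We test admissibility on the generators~$p(u)p(v)Q_k$. The values
of~$p$ on~$U \cup \{1\}$ are arbitrary. So for~$k = 0$ we get a
condition on the masses alone. For~$k \geq 1$, all terms with~$u = \pm
1$ or~$v = \pm 1$ vanish. Since~$n = 3$, we have $P_k^{n-1}(\cos\phi)
= \cos k\phi$, and the condition is that
\begin{equation}
\label{eq:form}
\sum_{i:\, u_i \neq -1} m_i x_i^2 + \sum_{(i,j,l) \in I} m_{ijl}\, x_i
x_j \operatorname{Re} w_{ijl} \geq 0\qquad\text{for all~$x \in \R^r$},
\end{equation}
where~$w = z^k$ is the coordinatewise power.

Let~$G$ be the group of all vectors~$w$ indexed by~$I$, with entries
of modulus one, that satisfy every relation $\prod_{c \in I} w_c^{a_c}
= 1$, with~$a \in \Z^I$, that~$z$ satisfies. By Kronecker's theorem
the positive powers of~$z$ are dense in~$G$. So~\eqref{eq:form} holds
for every~$w \in G$.

Let~$X$ be the set of all~$s'$ for which there are numbers $1 > s' =
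u_1' > \cdots > u_r' \geq -1$ and an element~$z' \in G$ such that:
\begin{itemize}
\item $u_r' = -1$ if and only if~$u_r = -1$;
\item $1 + 2u_i'u_j'u_l' - u_i'^2 - u_j'^2 - u_l'^2 \geq 0$
  whenever~$m_{ijl} > 0$;
\item $u'$ and~$z'$ satisfy~\eqref{eq:cosine} for all~$(i,j,l) \in I$.
\end{itemize}
Finitely many relations define~$G$. So by the Tarski--Seidenberg
theorem~$X$ is a finite union of algebraic points and intervals with
algebraic endpoints. It contains the transcendental number~$s$, hence
an open interval around~$s$.

For~$s' < s$ in this interval, place the masses~$m_i$ and~$m_{ijl}$ at
the points given by~$u'$. All powers of~$z'$ lie in~$G$, so the
resulting pair is admissible, and hence optimal.
By~\eqref{eq:support} we get~$H(s') = 0$ for infinitely many~$s'$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write~$s = \cos\theta$ and~$V(\theta) = \sdp_\infty(n, \cos\theta)$.
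The function~$V$ is monotone, hence differentiable almost everywhere.
So it suffices to show that
\begin{equation}
\label{eq:shift}
\sdp_d(n, s) \leq V(\theta - 2\delta) + O(1/d)\qquad\text{for
some~$\delta = O(\log d/d)$}.
\end{equation}

Let~$p$ be the square of the Chebyshev polynomial of degree~$\lfloor
d/2 \rfloor$ for the interval~$[-1, \cos\delta]$. Then~$p \leq 1$ on
this interval. On~$[\cos(\delta/2), 1]$ we have~$p \geq
e^{cd\delta}/4$, with an absolute constant~$c > 0$. For~$x \in
S^{n-1}$ let~$x'$ be a random point with density proportional to~$p(x
\cdot x')$. The probability that~$x'$ is at angular distance more
than~$\delta$ from~$x$ is~$O(\delta^{1-n} e^{-cd\delta})$. This
is~$O(1/d)$ for~$\delta = C \log d/d$ with~$C$ large. We assume
that~$d$ is so large that~$\delta < \theta/4$ and~$d \geq \deg q$.

Let~$K \in \Kcal$ be feasible for the angle~$\theta - 2\delta$, with
value at most $V(\theta - 2\delta) + 1/d$. Modify its map~$\Phi$ by
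setting~$\Phi(e, x) = \Phi(e, e)$ whenever the distance between~$e$
and~$x$ is less than~$\theta - 2\delta$. By~\eqref{eq:bounded}, the
new map is bounded independently of~$d$. Consider the kernel
\[
(x, y) \mapsto \E\langle \Phi(e', x'), \Phi(e', y') \rangle,
\]
where~$e'$, $x'$, and~$y'$ are drawn independently, even when some
of~$e$, $x$, $y$ coincide. It is positive semidefinite, invariant, and
of degree at most~$d$ in each argument. So it comes from some~$\tilde
K \in \Kcal_d$.

With probability~$1 - O(1/d)$ no point moves by more than~$\delta$.
Hence $\tilde K(1,1,1) = K(1,1,1) + O(1/d)$, and~$\tilde K$
satisfies~(ii) for the angle~$\theta$ up to an error~$O(1/d)$. The
same holds for~(i), because $\tilde K(u,u,1) \leq \E|\Phi(e', x')|^2$
when~$e \cdot x = u$. So for suitable constants~$C_1$ and~$C_2$ and
all large~$d$, the polynomial
\[
(1 + C_2/d)\bigl(\tilde K + C_1 q(t)/d\bigr)
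\]
is feasible for~\eqref{eq:sdp}. This proves~\eqref{eq:shift}.
\end{proof}


\end{document}
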